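# Keeping Dissimilar Devices Apart: Asymptotically Optimal Structured Pruning Ratios under Label Skew

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In Hermes, each device keeps some rows and columns of a shared layer, and the server averages a weight over the devices that keep it. We ask how many rows and columns can be kept if devices with unrelated data must never be averaged together. There are $C$ classes, every set of $k$ classes is held by a device, and devices with no common class may share no weight. Unstructured masks can then keep a fraction $k/C$ of the weights, which suggests that structured masks could keep a fraction $\sqrt{k/C}$ of both the rows and the columns. We show that they generally cannot. As $C/k\to\infty$, the optimal common fraction is
$$(1+o(1))\max\{k/C,\ C^{-1/2}\},$$
provided that $k$ lies outside a polylogarithmic window around $\sqrt C$. Inside the window the formula holds up to a polylogarithmic factor, and its constant can fail. We prove the analogous result for tensors with any fixed number of pruned axes, and give bounds for unequal ratios. In graph-theoretic terms, we determine asymptotically how well the edges of a Kneser graph can be divided among a fixed number of graphs of small fractional chromatic number.

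**KEYWORDS:** Federated learning, Structured pruning, Label skew, Kneser graphs, Fractional coloring

## 1 INTRODUCTION

Hermes [1] personalizes federated learning (FL) through overlap. Every device prunes a common base network, and the server averages parameters only where subnetworks intersect. The intention is that similar devices overlap and learn from each other, while parameters outside the overlap are protected from interference. The pruning is structured: it removes whole rows, columns, filters and channels, so that the result runs quickly on a phone.

These two choices pull against each other. A structured mask is a combinatorial rectangle, and two rectangles avoid each other only if they have no common row or no common column. We ask what this restriction costs:

> *If devices with no class in common must share no weight of a layer, what fraction of its rows and columns can every device keep?*

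The question comes from the CIFAR-10 experiments of [1], where each device holds two of the ten classes. We take $C$ classes, one device for each set of $k$ classes, and write $t=C/k$.

**Status Quo and Limitations.** Structured pruning is described in [1] as less flexible than unstructured pruning, but the loss is not quantified. Counting weights shows that the common keep ratio of rows and columns is at most $t^{-1/2}$, and this is the best upper bound we know of in the literature. Two simple designs achieve about $1/t$ and $C^{-1/2}$. The gap is polynomial, and equals $C^{1/4}$ when $k=\sqrt C$. A corresponding gap appears in recent work on covering graphs by graphs of bounded fractional chromatic number [2].

**Challenges and Our Solutions.** The counting bound is attained by unstructured masks, so an improvement must use the product structure. We first attach to each weight a bounded set of classes that explains which devices keep it. We then sample rows and columns from the mask of a random device. If the keep ratio exceeds $1/t$, the sampled rows are too numerous for each of them to require its own prescribed class. Applying this observation to one axis after another produces a single class that explains a noticeable part of the whole mask. There are too few weights for every class to do so.

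**Summary of Contributions.** Fix the number $r\ge2$ of pruned axes, with $r=2$ for Hermes. Let $t$ be sufficiently large, and let $c=r^2(r+1)^2+r+2$.

- If all keep ratios exceed $1/t$ by a fixed factor, their product is at most $(\ln t)^c/C$ (Theorem 1).
- If all are at least $(\ln t)^c/t$, their product is at most $(1+o(1))/C$ (Theorem 2).
- The best common ratio is therefore $(1+o(1))\max\{1/t,C^{-1/r}\}$, unless $k$ is within a factor $(\ln t)^c$ of $C^{1-1/r}$ (Corollary 1).
- For arbitrary conflicts among $N$ devices, we determine the worst-case ratio up to factors polylogarithmic in the fractional chromatic number (Corollary 2).

The upper bounds hold for all layer widths and all methods of choosing masks.

## 2 BACKGROUND AND MOTIVATION

### 2.1 Structured Masks

The weights of a layer are indexed by $\Omega=\Omega_1\times\dots\times\Omega_r$, where the $\Omega_l$ are finite. For subsets of these spaces, $|\cdot|$ denotes the uniform probability measure. Device $v$ keeps a set $A_v^l\subseteq\Omega_l$ on each axis, and its mask is the box
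$$R_v=A_v^1\times\dots\times A_v^r .$$
The masks have *keep ratios* $\rho_1,\dots,\rho_r$ if $|A_v^l|\ge\rho_l$ for all $v$ and $l$.

Row and column pruning, or filter and channel pruning [1, 3], has $r=2$. Pruning kernel positions as well gives $r=3$. One can also take the $\Omega_l$ to be $r$ consecutive layers of neurons, in which case a point of $\Omega$ is a path.

### 2.2 Separation under Label Skew

Let $G$ be a graph whose edges join conflicting devices. Masks *separate* $G$ if $R_u\cap R_v=\emptyset$ for every edge $uv$. This says exactly that the Hermes server never averages two conflicting devices in this layer, whichever devices participate.

Under label skew, the devices are the $k$-subsets of $[C]$, where $C\ge2k$, and disjoint sets conflict. The conflict graph is the Kneser graph $KG(C,k)$.

### 2.3 The Unstructured Benchmark

**Proposition 1.** *If arbitrary subsets of $\Omega$ separate $KG(C,k)$, their average measure is at most $1/t$. For an $n\times n$ layer with $C\mid n$, there are separating masks that keep a fraction $1/t$ of every row and every column and that support matrices of full rank.*

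*Proof.* The devices keeping a given weight form an intersecting family. By the Erdős–Ko–Rado theorem [4], they are at most a fraction $k/C$ of all devices. For the construction, assign weight $(i,j)$ to class $i+j \bmod C$, and let each device keep the weights of its classes. The weights of one class contain the support of a permutation matrix. □

Structured masks therefore satisfy $\prod_l\rho_l\le1/t$. If structure were free, the common ratio $t^{-1/r}$ would be attainable.

## 3 DESIGN OF SEPARATING MASKS

We assume here that the axes can be divided into the required numbers of equal blocks.

**Slab design.** Divide one axis into $C$ blocks, one for each class. A device keeps the blocks of its classes and does not prune the other axes. The ratios are $(1/t,1,\dots,1)$.

**Grid design.** Let $m_1\cdots m_r\ge C$, and divide axis $l$ into $m_l$ blocks. Assign distinct products of blocks to the classes. Each device keeps the product assigned to its smallest class. The ratios are $(1/m_1,\dots,1/m_r)$.

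In both designs, devices that share a weight share a class. The slab design uses all the classes of a device but only one axis. The grid design uses all the axes but only one class.

**Hybrid design.** The two can sometimes be combined. Let $r=2$, $C=2m^2$ and $k=m+1$, with $m\ge2$. Arrange the classes in $2m$ rows and $m$ columns, and divide the layer accordingly. Every device has two classes in one column, and keeps those two blocks. Both ratios equal $1/m=\sqrt2\,C^{-1/2}$, which is better than either design alone. We show next that, for equal ratios, such gains occur only near the crossover.

## 4 THEORETICAL ANALYSIS

### 4.1 Notations and Terminologies

Throughout, $r\ge2$ is fixed and
$$t=C/k,\qquad a=r^2(r+1)^2+r,\qquad c=a+2.$$
Let $\rho^*_r(G)$ be the supremum, over all sizes of the axes, of the $\rho$ for which $G$ has separating masks with ratios $(\rho,\dots,\rho)$. We write $\rho_r^*(C,k)$ when $G=KG(C,k)$.

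The fractional chromatic number $\chi_f(G)$ is the least $\beta$ for which some random independent set contains every vertex with probability at least $1/\beta$. In particular, $\chi_f(KG(C,k))=t$.

Ratios $(\rho_l)$ are feasible for some sizes of the axes if and only if
$$G=G_1\cup\dots\cup G_r\quad\text{with}\quad \chi_f(G_l)\le1/\rho_l. \tag{1}$$
Given masks, let $G_l$ consist of the edges $uv$ with $A_u^l\cap A_v^l=\emptyset$. A uniform point of $\Omega_l$ then selects a random independent set of $G_l$. Conversely, an optimal fractional coloring can be taken rational, and so can be realized on a finite uniform space.

### 4.2 Upper Bounds on the Keep Ratios

**Theorem 1.** *For every $r\ge2$ and $\varepsilon\in(0,1)$ there is $t_0$ with the following property. If $t\ge t_0$ and structured masks separate $KG(C,k)$ with $\min_l\rho_l\ge(1+\varepsilon)/t$, then*
$$\prod_{l=1}^r\rho_l\le\frac{(\ln t)^c}{C}.$$

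*Proof.* See Appendix A. □

**Remark 1.** The slab design has product $k/C$, with one ratio equal to $1/t$. Raising that ratio by one percent lowers the best possible product by a factor of $k$, up to logarithms. The constant in the threshold $1/t$ is sharp.

**Theorem 2.** *For every $r\ge2$ and $\varepsilon\in(0,1)$ there is $t_0$ with the following property. If $t\ge t_0$ and structured masks separate $KG(C,k)$ with $\min_l\rho_l\ge(\ln t)^c/t$, then*
$$\prod_{l=1}^r\rho_l\le\frac{1+\varepsilon}{C}.$$

*Proof.* See Appendix B. □

**Remark 2.** Lovász [5] proved that $\chi(KG(C,k))=C-2k+2$. Hence every decomposition of $KG(C,k)$ into $G_1,\dots,G_r$ satisfies $\prod_l\chi(G_l)\ge(1-o(1))C$ as $t\to\infty$. By (1), Theorem 2 says that the same inequality holds for the *fractional* chromatic numbers, provided that each is at most $t/(\ln t)^c$. This holds even though the fractional chromatic number of the whole graph is only $C/k$.

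## 5 CONSEQUENCES

### 5.1 The Optimal Common Ratio

**Corollary 1.** *Fix $r\ge2$ and let $t\to\infty$. Then*
$$\rho_r^*(C,k)=\begin{cases}(1+o(1))\,C^{-1/r}&\text{if } k\le C^{1-1/r}(\ln t)^{-c},\\[2pt] (1+o(1))\,k/C&\text{if } k\ge C^{1-1/r}(\ln t)^{c}.\end{cases}$$
*In the remaining range, $\rho_r^*(C,k)$ is within a factor $O((\ln t)^{c/r})$ of $\max\{k/C,C^{-1/r}\}$.*

*Proof.* Section 3 gives $\rho_r^*\ge\max\{1/t,\,1/\lceil C^{1/r}\rceil\}$. Theorem 1 gives
$$\rho_r^*\le\max\{(1+\varepsilon)/t,\ (\ln t)^{c/r}C^{-1/r}\}, \tag{2}$$
which proves the second case and the last claim. In the first case, $C^{-1/r}\ge(\ln t)^c/t$. Theorem 2 therefore applies to any common ratio above $C^{-1/r}$, and bounds it by $(1+\varepsilon)^{1/r}C^{-1/r}$. □

The hybrid design shows that some window must be excluded. Table 1 summarizes the case of Hermes.

**Table 1: Asymptotic optima for $r=2$ and equal ratios, outside the window.**

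| Regime | Rows and columns kept | Weights kept | Loss against unstructured masks | Optimal design |
|---|---|---|---|---|
| $k\ll\sqrt C$ | $C^{-1/2}$ | $1/C$ | $k$ | Grid |
| $k\gg\sqrt C$ | $k/C$ | $(k/C)^2$ | $C/k$ | Slab |

With unequal ratios, the slab design keeps as many weights as unstructured masks do. The cost then appears as a bottleneck. In an $n\times n$ layer with $t\to\infty$ and $k\ge\sqrt C(\ln t)^{40}$, every separating structured design limits some device to rank $(1+o(1))n/t$. The masks of Proposition 1 allow rank $n$.

### 5.2 Arbitrary Conflicts

Let $\rho_r^{\min}(t,N)$ be the minimum of $\rho_r^*(G)$ over graphs with at most $N$ vertices and $\chi_f(G)\le t$. These are the conflict patterns that unstructured masks of density $1/t$ can separate.

**Corollary 2.** *Fix $r\ge 2$ and $\varepsilon\in(0,1)$. For all sufficiently large integers $t$ and all $N\ge t$, with $J=\lfloor t\ln N\rfloor+1$,*
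$$\max\Big\{\frac1t,\frac1{\lceil J^{1/r}\rceil}\Big\}\le\rho_r^{\min}(t,N)\le\max\Big\{\frac{1+\varepsilon}t,\Big(\frac{(\ln t)^{c+2}}{t\ln N}\Big)^{1/r}\Big\}.$$

*Proof.* Taking $G_1=G$ in (1) gives $1/t$. Next, $J$ independent samples of an optimal random independent set miss some vertex with probability at most $Ne^{-J/t}<1$. Thus $G$ has a proper $J$-coloring, and we apply the grid design to the colors.

For the upper bound, let $k=\max\{1,\lfloor\ln N/\ln(et)\rfloor\}$. Then $KG(tk,k)$ has at most $N$ vertices, and $k\ge\ln N/(\ln t)^2$. Apply (2). □

The benefit of having $r$ axes thus disappears when $\ln N$ reaches $t^{r-1}$, up to factors polylogarithmic in $t$.

## 6 DISCUSSION

**Scope.** Separation is an idealized requirement. Hermes does not enforce it, and sharing between dissimilar devices may be useful in early layers. Our theorems apply to any single layer in which separation is wanted. They are asymptotic, with $c=40$ for $r=2$, and give no numerical prediction for ten classes. We have not optimized $c$ or $t_0$, and we report no experiments.

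**Exempting a Few Devices.** The obstruction comes from serving every device. Sample $J=\lceil t\ln(1/\delta)\rceil$ classes independently. A given device holds none of them with probability at most $\delta$. For some outcome, the grid design on the sampled classes therefore separates all but a fraction $\delta$ of the devices, with ratio $1/\lceil J^{1/r}\rceil$. For fixed $\delta$, this has the order $t^{-1/r}$ of the counting bound.

## 7 RELATED WORK

**Submodel FL and Structured Pruning.** HeteroFL [6] also averages weights over the devices that hold them, and Zhou et al. [7] analyze convergence in terms of how often each weight is covered. Neither asks which overlaps structured masks can avoid. Ferre' et al. [8] separate structured from unstructured pruning in the approximation of a single target by a random network. Our obstruction concerns many devices and does not depend on the values of the weights.

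**Edge Covers and Kneser Graphs.** The grid design is the classical method of splitting a coloring into digits [9]. The closest work is by Gujgiczer, Marits and Ozeki [2], who study the number of graphs of bounded fractional chromatic number needed to cover a graph. Their general lower bound depends on $\chi_f$, their upper bound involves $\chi$, and they single out Kneser graphs as a case where the two are far apart. In our range of parameters, Theorem 2 shows that $\chi$ is the governing quantity. Their question about fixed $C/k$ and growing $k$ lies outside that range, since we need $t$ large in terms of $r$.

Monochromatic cliques in edge-colored Kneser graphs are studied in [10, 11]. Cliques cannot yield our bounds when $C$ is polynomial in $t$. Indeed, the construction in [10, Proposition 10] gives a two-coloring of $KG(C,k)$ whose monochromatic cliques have size $O(\log C)$.

**Intersecting Families.** Approximating an intersecting family by one that depends on few elements goes back to Dinur and Friedgut [12]. Our Lemma 1 is a variant of the spread approximation method of Kupavskii and Zakharov [13], which rests on the spread lemma [14, 15, 16]. We need the approximation to be chosen before the distribution on devices, so we include a proof. The new steps are Lemma 2 and its two applications.

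## 8 CONCLUSION

We determined asymptotically how much of a layer structured masks can keep while separating all devices with disjoint label sets. For large $C/k$, equal ratios and $k$ away from the crossover, one of two elementary designs is optimal to first order. The exact behavior inside the crossover window remains open.

## REFERENCES

[1] A. Li, J. Sun, P. Li, Y. Pu, H. Li, and Y. Chen. Hermes: An efficient federated learning framework for heterogeneous mobile clients. *ACM MobiCom '21*.

[2] A. Gujgiczer, M. Marits, and K. Ozeki. Cover numbers by graph families bounded by certain graph parameters. arXiv:2607.12353, 2026.

[3] W. Wen, C. Wu, Y. Wang, Y. Chen, and H. Li. Learning structured sparsity in deep neural networks. *NeurIPS*, 2016.

[4] P. Erdős, C. Ko, and R. Rado. Intersection theorems for systems of finite sets. *Quart. J. Math.* 12, 1961.

[5] L. Lovász. Kneser's conjecture, chromatic number, and homotopy. *J. Combin. Theory A* 25, 1978.

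[6] E. Diao, J. Ding, and V. Tarokh. HeteroFL: Computation and communication efficient federated learning for heterogeneous clients. *ICLR*, 2021.

[7] H. Zhou, T. Lan, G. Venkataramani, and W. Ding. Every parameter matters: Ensuring the convergence of federated learning with dynamic heterogeneous models reduction. *NeurIPS*, 2023.

[8] D. Ferre', F. Giroire, F. Mallmann-Trenn, and E. Natale. Structured vs. unstructured pruning: An exponential gap. arXiv:2603.02234, 2026.

[9] F. Harary, D. Hsu, and Z. Miller. The biparticity of a graph. *J. Graph Theory* 1, 1977.

[10] E. Heath, G. McCourt, A. Parker, C. Schwieder, and S. Zerbib. Ramsey numbers in Kneser graphs. arXiv:2510.25734, 2025.

[11] I. Araujo. Monochromatic triangles with empty intersection and Kneser Ramsey numbers. arXiv:2609.27157, 2026.

[12] I. Dinur and E. Friedgut. Intersecting families are essentially contained in juntas. *Combin. Probab. Comput.* 18, 2009.

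[13] A. Kupavskii and D. Zakharov. Spread approximations for forbidden intersections problems. *Adv. Math.* 445, 2024.

[14] R. Alweiss, S. Lovett, K. Wu, and J. Zhang. Improved bounds for the sunflower lemma. *Ann. of Math.* 194, 2021.

[15] K. Frankston, J. Kahn, B. Narayanan, and J. Park. Thresholds versus fractional expectation-thresholds. *Ann. of Math.* 194, 2021.

[16] E. Mossel, J. Niles-Weed, N. Sun, and I. Zadik. A second moment proof of the spread lemma. arXiv:2209.11347, 2022.

[17] P. Erdős and R. Rado. Intersection theorems for systems of sets. *J. London Math. Soc.* 35, 1960.

[18] H. Finner. A generalization of Hölder's inequality and some probability inequalities. *Ann. Probab.* 20, 1992.

[19] R. Kaas and J. M. Buhrman. Mean, median and mode in binomial distributions. *Statist. Neerlandica* 34, 1980.

[20] B. Efron and C. Stein. The jackknife estimate of variance. *Ann. Statist.* 9, 1981.

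## A PROOF OF THEOREM 1

Asymptotic notation refers to $t\to\infty$, or to $p\to0$ in Lemma 2, with $r$ and $\varepsilon$ fixed. All estimates are uniform in the other parameters. For sets of classes, $|\cdot|$ denotes cardinality. We use four known results.

- **Spread lemma** [14, 15, 16]. For each $\delta>0$ there is $K_0$ with the following property. Let $X$ be a random subset of a finite set, of size at most $k$, with $\Pr(T\subseteq X)\le(K_0\ln 2k)^{-|T|}$ for all $T$. Then a uniformly random subset of the ground set contains a set in the support of $X$ with probability at least $1-\delta$.
- **Sunflower lemma** [17]. Among more than $j!\,r^j$ sets of size $j$, there are $r+1$ whose pairwise intersections all coincide.
- **Finner's inequality** [18]. If events $E_0,\dots,E_r$ are determined by independent variables, and each variable is used by at most $r$ of them, then $\Pr(\bigcap_jE_j)\le\prod_j\Pr(E_j)^{1/r}$.
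- **Binomial median** [19]. A binomial variable with integer mean is at least its mean with probability at least $1/2$.

We state two lemmas, deduce the theorem, and then prove the lemmas.

**Lemma 1.** *There are $L=L(r)$ and $K=O_r(\ln 2k)$ with the following property. For every intersecting family $\mathcal F$ of $k$-subsets of $[C]$, there is an intersecting antichain $\mathcal K$ of nonempty sets, with union of size at most $L$, such that*
$$\Pr(v\in\mathcal F,\ v\text{ contains no member of }\mathcal K)\le(Kp)^{r+1}$$
*for every $p$ and every random $k$-set $v$ satisfying $\Pr(Z\subseteq v)\le p^{|Z|}$ for all $Z$. Here $v$ may be undefined on part of the probability space, and events concerning $v$ include its being defined.*

Fix separating masks. For each weight $z\in\Omega$, the family $\mathcal F_z=\{v:z\in R_v\}$ is intersecting. Let $\mathcal K_z$ be given by Lemma 1, and let $V_z$ be its union.

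A class $x$ *occurs* at $z$ if $x\in V_z$. A set of classes *satisfies* $z$ if it contains a member of $\mathcal K_z$. This depends only on its intersection with $V_z$, and **two disjoint sets cannot both satisfy $z$**. Put
$$m(x)=|\{z\in\Omega:x\in V_z\}|,\qquad\text{so that}\quad\sum_xm(x)\le L.$$
For a device $v$, let $q_x(v)$ be the fraction of $R_v$ at which $x$ occurs. Let $\xi(v)$ be the fraction of $R_v$ that $v$ does not satisfy.

**Lemma 2.** *Let $p\to0$, $\lambda=\ln(1/p)$ and $\mu=\lambda^{-a}$. Suppose that $C\le p^{-r-2}$ and $\min_l\rho_l\ge(1+\varepsilon)p$. Let $W$ contain each class of a set $Y\subseteq[C]$ independently with probability $p$. Let $v=v(W)$ be a $k$-subset of $W$, defined on an event $\mathcal D$ determined by $W$. Then:*

1. *$\mathbb E[\xi(v)\mathbf 1_{\mathcal D}]=O(\lambda^{r+1}p)$.*
2. *With probability at least $\Pr(\mathcal D)-o(1)$, the event $\mathcal D$ holds and some $x\in W$ has $q_x(v)\ge\mu$.*
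3. *If $\min_l\rho_l\ge p/\mu$, then part 2 holds with $x\in v$.*

*Proof of Theorem 1.* First suppose that $k\le t^r$, so that $C\le t^{r+1}$. Let
$$Y=\{x:m(x)\le4L/(\varepsilon C)\},\qquad p=k/|Y|.$$
Then $|Y|\ge(1-\varepsilon/4)C$. Hence $1/t\le p\le2/t$, and
$$\rho_l\ge(1+\varepsilon)(1-\varepsilon/4)p\ge(1+\varepsilon/2)p.$$
Let $\mathcal D=\{|W|\ge k\}$, which has probability at least $1/2$, and let $v$ consist of the $k$ smallest elements of $W$. Lemma 2, with $\varepsilon/2$ in place of $\varepsilon$, gives a device $v$ and a class $x\in Y$ with $q_x(v)\ge\mu$. Therefore
$$\mu\prod_l\rho_l\le q_x(v)\,|R_v|\le m(x)\le\frac{4L}{\varepsilon C}.$$
Since $\lambda\le\ln t$ and $c>a$, the claim follows for large $t$.

Now suppose that $k>t^r$. We show that the hypothesis cannot hold. Put
$$k'=\lfloor t^{r-1/2}\rfloor,\qquad b=\lceil k/k'\rceil,\qquad C'=\lfloor C/b\rfloor.$$
Then $t'=C'/k'=(1-o(1))t$, and $k'\le(t')^r$ for large $t$.

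Choose $C'$ disjoint blocks of $b$ classes. Give each set of $k'$ blocks the mask of some $k$-subset of its union. These masks separate $KG(C',k')$, with ratios at least $(1+\varepsilon/2)/t'$. The first case gives $\prod_l\rho_l\le t^{-r-1/2+o(1)}$, which contradicts $\prod_l\rho_l\ge t^{-r}$. □

*Proof of Lemma 1.* Let $U$ be a uniformly random subset of $[C]$. Call $Z$ a *core* if $|Z|\le r$ and $U\cup Z$ contains a member of $\mathcal F$ with probability at least $1-2^{-r-2}$. This definition does not involve $v$.

Any two cores intersect. Suppose instead that cores $Z$ and $Z'$ are disjoint, allowing $Z=Z'=\emptyset$. Split the remaining classes uniformly at random into $U'$ and $U''$. The set $U'\cup Z$ is distributed as $U\cup Z$ conditioned on $U\cap Z'=\emptyset$. It therefore fails to contain a member of $\mathcal F$ with probability at most $2^r2^{-r-2}=1/4$. The same holds for $U''\cup Z'$. Some outcome then gives two disjoint members of $\mathcal F$, a contradiction.

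Extend the cores to a maximal intersecting family $\mathcal M$ of nonempty subsets of $[C]$ of size at most $r$. Let $\mathcal K$ consist of its minimal members, so that every core contains a member of $\mathcal K$.

Suppose that $r+1$ members of $\mathcal K$ have all pairwise intersections equal to $Z_0$. Every member of $\mathcal M$ meets all of them and has size at most $r$, so it meets $Z_0$. Thus $Z_0\in\mathcal M$ by maximality, contrary to the minimality of those members. The sunflower lemma now gives $|\mathcal K|\le r\cdot r!\,r^r$, and we take $L=r^2\,r!\,r^r$.

Let $K=K_0\ln2k$, with $K_0$ from the spread lemma for $\delta=2^{-r-2}$. Let $B$ be the event that $v\in\mathcal F$ and $v$ contains no core. It suffices to bound $\Pr(B)$. Suppose that $\Pr(B)>(Kp)^{r+1}$, so in particular $Kp<1$. Choose an inclusion-maximal $Z$ with
$$\Pr(B,\ Z\subseteq v)\ge K^{-|Z|}\Pr(B).$$
The left side is at most $p^{|Z|}$. Hence $(Kp)^{|Z|}>(Kp)^{r+1}$, and $|Z|\le r$.

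By maximality, the law of $v\setminus Z$ given $B$ and $Z\subseteq v$ satisfies the hypothesis of the spread lemma. Thus $Z$ is a core. But $Z\subseteq v$ has positive probability on $B$, a contradiction. □

*Proof of Lemma 2.*

**Step 1: Unsatisfied weights.** Since $v\subseteq W$, we have $\Pr(Z\subseteq v)\le p^{|Z|}$. Also $|R_v|\ge p^r$. Averaging Lemma 1 over $z$ gives
$$\mathbb E[\xi(v)\mathbf 1_{\mathcal D}]\le p^{-r}(Kp)^{r+1}=O(\lambda^{r+1}p),$$
because $\ln 2k=O(\lambda)$. This proves part 1.

**Step 2: A sampled array.** Put
$$s_l=\lceil\lambda\rceil^{2(r+1-l)}\quad(1\le l\le r+1),\qquad M=s_1\cdots s_r=\lceil\lambda\rceil^{r(r+1)},\qquad\Lambda=LM.$$
On $\mathcal D$, draw $s_l$ independent uniform samples from $A_v^l$ for each $l\le r$. Each *position* $(i_1,\dots,i_r)\in\prod_l[s_l]$ determines a weight, which is uniform in $R_v$. We apply the words "occurs" and "satisfies" to positions through their weights. At most $\Lambda$ classes occur in the array. By part 1, the probability that $\mathcal D$ holds and $v$ fails to satisfy some position is $O(M\lambda^{r+1}p)=o(1)$.

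Let $\Pr_0$ be the law under which the samples are instead uniform on the whole axes and independent of $W$. If an event $E$ depends only on $W$ and on $n_l$ specified samples from each axis $l$, then comparing densities gives
$$\Pr(E\cap\mathcal D)\le\Pr\nolimits_0(E)\prod_l\rho_l^{-n_l}. \tag{3}$$

**Step 3: Loose slices.** A *context* is a pair $(X,X')$ of disjoint sets of at most $r$ classes each. A set $U$ *passes* a position in this context if both
$$(U\setminus X')\cup X\qquad\text{and}\qquad(U\setminus X)\cup X'$$
satisfy it. Passing depends only on the classes of $U$ that occur at the position and lie outside $X\cup X'$. If $U$ passes, there is at least one such class. Otherwise the disjoint sets $X$ and $X'$ would both satisfy the position.

A *level-$l$ subarray* is obtained by fixing $i_1,\dots,i_{l-1}$. Its $s_l$ *slices* are obtained by also fixing $i_l$. Given a context, let $P_i$ be the set of classes outside $X\cup X'$ that occur in slice $i$ and in no other slice of the subarray.

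Call slice $i$ *loose* if there are disjoint sets $D,D'\subseteq P_i$, each of size at most one, such that $W\cap P_i=D$ and $(W\setminus D)\cup D'$ passes every position of the slice.

*Claim.* Outside an event of probability $o(1)$, the following holds on $\mathcal D$ for every level, subarray and context. If $W$ passes every position of the subarray, then some slice is loose.

To prove this, fix the level $l$, the subarray and the context, and work under $\Pr_0$. Condition on the samples and on $W\setminus\bigcup_iP_i$. The sets $W\cap P_i$ are independent. Whether slice $i$ is passed, and whether it is loose, now depend only on $W\cap P_i$.

Suppose that slice $i$ is passed but is not loose. Then $W\cap P_i\ne\emptyset$, since otherwise $D=D'=\emptyset$ would work. There are two remaining possibilities.

- We have $|W\cap P_i|\ge2$. This has probability at most $\Lambda^2p^2$.
- We have $W\cap P_i=\{x\}$, where $x$ is the *only* class of $P_i$ for which $(W\setminus P_i)\cup\{x\}$ passes the slice. Such a class is determined by the conditioning, so this has probability at most $p$.

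All slices are therefore passed and not loose with $\Pr_0$-probability at most $(p+\Lambda^2p^2)^{s_l}$.

This event uses $s_l$ samples from axis $l$. It uses one sample from each earlier axis and $s_j$ from each later axis $j$, which together number at most $2rs_{l+1}$. By (3), its probability on $\mathcal D$ is at most
$$\Big(\frac{1+\Lambda^2p}{1+\varepsilon}\Big)^{s_l}e^{2r\lambda s_{l+1}}\le e^{-\Omega(\lambda^2)}, \tag{4}$$
since $\Lambda^2p=o(1)$ and $s_l\ge\lambda^2s_{l+1}$. There are at most $rM(C+1)^{2r}=e^{O(\lambda)}$ choices of level, subarray and context. A union bound proves the claim.

**Step 4: Descending through the axes.** Assume that $\mathcal D$ holds, that $v$ satisfies every position, and that the conclusion of the claim holds. Start with the whole array and the context $(\emptyset,\emptyset)$, in which $W$ passes every position.

At level $l$, choose a loose slice $i_l$, with its sets $D$ and $D'$. Restrict to this slice and replace the context by $(X\cup D,\,X'\cup D')$. Each side of the context gains at most one class.

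The set $W$ still passes every position of the slice. Indeed, $D\subseteq W$ and $D'\cap W=\emptyset$. The first set tested in the new context is therefore $(W\setminus X')\cup X$, which is unchanged. The second is
$$\Big(\big((W\setminus D)\cup D'\big)\setminus X\Big)\cup X',$$
which satisfies every position of the slice by looseness.

After $r$ levels we reach one position $\mathbf i=(i_1,\dots,i_r)$, which $W$ passes. Some $x\in W$ outside both sets of the final context occurs at $\mathbf i$. At level $l$ we had $W\cap P_{i_l}=D$, and $D$ was added to the context, so $x\notin P_{i_l}$. Thus $x$ also occurs at a position $\mathbf i^{(l)}$ whose $l$-th index differs from $i_l$.

Call a class *spanning* if it occurs at positions $\mathbf i,\mathbf i^{(1)},\dots,\mathbf i^{(r)}$, not necessarily distinct, with $i^{(l)}_l\ne i_l$ for every $l$. We have shown that $W$ contains a spanning class.

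**Step 5: Spanning classes are frequent.** Condition on $W$, and fix such a tuple of $r+1$ positions. No sample is used by all of them. By Finner's inequality, a class $x$ occurs at all of them with probability at most $q_x(v)^{1+1/r}$.

Since $\sum_xq_x(v)\le L$, the probability that some class with $q_x(v)<\mu$ is spanning is at most
$$M^{r+1}L\mu^{1/r}=O\big(\lambda^{r(r+1)^2-a/r}\big)=O(1/\lambda).$$
Together with Step 4, this proves part 2.

**Step 6: The stronger hypothesis.** Suppose that $\rho_l\ge p/\mu$ for all $l$. For small $p$, this implies $\rho_l\ge2\Lambda p$. Repeat Step 3 with the empty context, now calling a slice loose only when $W\cap P_i=\emptyset$. A slice fails to be loose with conditional probability at most $\Lambda p$, so the first factor in (4) becomes $2^{-s_l}$. The claim still holds.

The context stays empty throughout Step 4. Consequently, *every* class of $W$ occurring at the final position is spanning. Since $v$ satisfies that position, one of these classes belongs to $v$. Step 5 now proves part 3. □

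## B PROOF OF THEOREM 2

*Proof.* For large $t$, the hypothesis implies that of Theorem 1. The last part of that proof shows that $k\le t^r$. Write $\Pi=\prod_l\rho_l$, and suppose that $\Pi>(1+\varepsilon)/C$. We will find a device whose mask is almost entirely explained by one class that has too few weights.

**Step 1: Choosing light classes.** Let
$$m_0(x)=|\{z:\mathcal K_z=\{\{x\}\}\}|,\qquad\text{so that}\quad\sum_xm_0(x)\le1.$$
At most $C/(1+\varepsilon/2)\le(1-\varepsilon/3)C$ classes have $m_0(x)>(1+\varepsilon/2)/C$. At most $\varepsilon C/6$ classes have $m(x)>6L/(\varepsilon C)$. Hence there is a set $Y$ of at least $\varepsilon C/6$ classes on which
$$m_0(x)\le\frac{1+\varepsilon/2}{C},\qquad m(x)\le\frac{6L}{\varepsilon}\,\Pi. \tag{5}$$

Put $p=2k/|Y|$, so that $2/t\le p\le12/(\varepsilon t)$. Define $W$, $\lambda$ and $\mu$ as in Lemma 2, and put $\gamma=\mu/\lambda$. Then $\lambda=(1+o(1))\ln t$ and
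$$\frac{p}{\min_l\rho_l}=O(\lambda^{-a-2})=o(\gamma). \tag{6}$$
In particular, the hypotheses of all three parts of Lemma 2 on $C$ and the $\rho_l$ hold for large $t$.

**Step 2: Choosing a device whose classes rarely meet.** Let $z$ be uniform in $\Omega$. For $1\le l\le r$, let $z^{(l)}$ be obtained by resampling its $l$-th coordinate. Set $z^{(0)}=z$ and $\rho_0=1$. For $x\in Y$ and $0\le l\le r$, define
$$b_l(x)=\Pr_{z,z^{(l)}}\big(x\in V_z,\ \ V_{z^{(l)}}\cap(W\setminus\{x\})\ne\emptyset\big).$$
This is a function of $W\setminus\{x\}$, and $\mathbb E\,b_l(x)\le m(x)Lp$.

Call $x$ *clean* if $b_l(x)\le\gamma\rho_l\Pi$ for all $0\le l\le r$. By (5), (6) and Markov's inequality, each $x\in Y$ is unclean with probability $o(1)$. Cleanliness of $x$ is independent of the event $x\in W$. The expected number of unclean classes in $W$ is therefore $o(k)$, and there are fewer than $k$ of them with probability $1-o(1)$.

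Also $|W|\ge2k$ with probability at least $1/2$. Thus the event $\mathcal D$ that $W$ contains at least $k$ clean classes has probability at least $1/2-o(1)$. On $\mathcal D$, let $v$ consist of the $k$ smallest clean classes of $W$.

By part 1 of Lemma 2 and Markov's inequality, $\Pr(\mathcal D,\ \xi(v)>\gamma)=o(1)$. By part 3, we can therefore fix an outcome with
$$\xi(v)\le\gamma\qquad\text{and}\qquad q:=q_x(v)\ge\mu\quad\text{for some clean }x\in v.$$

**Step 3: One class fills the mask.** Now take $z$ uniform in $R_v$, and obtain $z^{(l)}$ by resampling within $A_v^l$. The Efron–Stein inequality [20], applied to the indicator of $x\in V_z$, gives
$$q(1-q)\le\sum_{l=1}^r\Pr\big(x\in V_z,\ x\notin V_{z^{(l)}}\big).$$
If $x\notin V_{z^{(l)}}$, then either $v$ does not satisfy $z^{(l)}$, or another class of $v$ occurs there. Each summand is thus at most
$$\xi(v)+\frac{b_l(x)}{\rho_l\Pi}\le2\gamma.$$
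Hence $1-q\le2r\gamma/\mu=2r/\lambda$.

Among the weights of $R_v$ at which $x$ occurs, discard those that $v$ does not satisfy and those at which another class of $v$ occurs. This removes a fraction at most $\xi(v)+b_0(x)/\Pi\le2\gamma$ of $R_v$.

At every remaining weight, $v\cap V_z=\{x\}$ and $v$ satisfies $z$, so $\{x\}\in\mathcal K_z$. Since $\mathcal K_z$ is an intersecting antichain, $\mathcal K_z=\{\{x\}\}$. By (5),
$$\Big(1-\frac{2r}{\lambda}-2\gamma\Big)\Pi\le m_0(x)\le\frac{1+\varepsilon/2}{C}.$$
For large $t$, this contradicts $\Pi>(1+\varepsilon)/C$. □
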